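# BARRIER RISK MEASURES FOR DYADIC SAMPLE SIZES AND THE ENTROPY OF THE RISK SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-barrier risk measure of Garreis, Surowiec, and Ulbrich smooths a convex combination of the mean and the conditional value-at-risk (CVaR). It is defined before any sample is drawn, yet for every sample size it yields a self-concordant barrier with parameter 2 per scenario. We ask which spectral risk measures admit such a functional. For bounded, nonconstant spectra and the sample sizes $N=2,4,8,\dots$, we show that one exists if and only if the distribution of the spectrum has finite Shannon entropy $H$. The best parameter per scenario lies between $\max\{1,H\}/2$ and an absolute constant times $1+H$. In particular, there is no such functional for the Gini or exponential spectra. For a spectrum with $K$ levels, an explicit construction has parameter $O(\log K)$, whereas adding log-barrier risk measures gives $2(K-1)$. If all sample sizes are required, the same construction gives $O(\sqrt K)$. The proof rests on a Green's function estimate for the constraint slacks. We also derive a path-following result for discretized, unconstrained linear-quadratic control problems.

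**Key words.** Risk-Averse Optimization, Spectral Risk Measures, Interior-Point Methods, Self-Concordance, Entropy, Log-Concave Densities

**AMS subject classifications.** 90C15, 90C25, 90C51, 91G70.

## 1. Introduction.

When a system is governed by a partial differential equation (PDE) with random inputs, each decision $z$ produces a random loss $g(z)$. A decision maker who is concerned about large losses solves

$$\min_{z}\ \mathcal R(g(z))+\wp(z),\tag{1.1}$$

where $\mathcal R$ is a risk measure and $\wp$ is the cost of the decision. The usual risk measures are nonsmooth, so it is common to smooth $\mathcal R$ in function space and to sample afterwards, see [5, 9].

For convex combinations of the mean and CVaR, Garreis, Surowiec, and Ulbrich [5] obtain a smoothing $\mathcal R_\mu$ from a logarithmic barrier. It has the form $\mathcal R_\mu=\mu\mathcal Q(\cdot/\mu)$ with a single law-invariant functional $\mathcal Q$. On $N$ equally likely scenarios, $N\mathcal Q$ is self-concordant, and its conjugate is a barrier with parameter $2N$. Thus the smoothed problem stays fixed as the sample grows, its minimizers are $2\mu$-optimal in the convex case, and interior-point theory applies at every sample size.

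It is natural to ask which other risk measures can be smoothed in this way. We consider the spectral risk measures [1],

$$\mathcal R(X)=\int_0^1\sigma(u)F_X^{-1}(u)\,\mathrm du,\tag{1.2}$$

where $F_X^{-1}$ is the quantile function and the spectrum $\sigma$ is bounded, nondecreasing, and nonconstant. The measures in [5] are those for which $\sigma$ takes two values. We look for one functional $\mathcal Q$ that yields a barrier with parameter $\nu N$ at each sample size $N$.

Much is known when $N$ is fixed. The risk envelope is then a permutahedron, for which the universal and entropic barriers achieve $\nu\le1$ [3, 4, 11]. Sorting networks [6] and Lewis weights [10] give computable barriers with $\nu$ polylogarithmic in $N$. These results do not relate the barriers for different sample sizes. Descriptions of permutahedra that are compatible across dimensions are studied in [12], and epi-regularization [9] smooths general risk measures in function space. Neither provides bounds on $\nu$. For a spectrum with $K$ values, one may add $K-1$ log-barrier risk measures, which gives $\nu=2(K-1)$. We know of no earlier bound of smaller order in $K$, and of no lower bound that grows with $K$.

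Our aim is to determine the optimal $\nu$ for the sample sizes $N=2^k$ of a doubling scheme. Let $H$ be the entropy, in bits, of $\sigma(U)$ for uniformly distributed $U$. We prove that

$$\tfrac12\max\{1,H\}\ \le\ \nu_{\rm opt}\ \le\ C_0(H+10)\tag{1.3}$$

with an absolute constant $C_0$. Hence a finite $\nu$ is possible exactly when $H<\infty$. The order of $\nu_{\rm opt}$ depends on the widths of the steps of $\sigma$ and not on their heights.

The lower bound applies, at every dyadic scale, the principle that each active facet contributes to the barrier parameter [14, Prop. 2.3.6]. The resulting count is the expected number of coin tosses in the interval algorithm for random number generation, whose relation to entropy is classical [7, 8].

For the upper bound, we combine a log-Laplace transform in each scenario, as in the entropic barrier [3], with weighted logarithms of the gaps between consecutive quantile variables. For small $N$, many of these weights may be too small for the usual calculus of self-concordant functions. The main step is to show that self-concordance nevertheless holds once the quantile variables are minimized out.

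Section 2 contains the definitions and some preliminary results. The lower bound is proved in Section 3. We construct the new risk measure in Section 4 and establish its self-concordance in Section 5. In Section 6, we choose the weights and prove (1.3). Finally, Section 7 returns to problem (1.1).

## 2. Notation, Assumptions, and Preliminary Results.

### 2.1. Spectral Risk Measures.

Let $\Omega=[0,1)$ carry the Lebesgue measure and set $\mathcal X=L^1(\Omega)$. We write $\mathcal X_N\cong\mathbb R^N$ for the functions that are constant on each interval $[(k-1)/N,k/N)$. These represent losses on $N$ equally likely scenarios. The following assumption is in force throughout.

**Assumption 2.1.** *The spectrum $\sigma:[0,1)\to[0,\infty)$ is bounded, nondecreasing, right-continuous, and nonconstant, with $\int_0^1\sigma=1$. The risk measure $\mathcal R$ is given by (1.2).*

Let $\lambda$ be the law of $\sigma$. We say that $\sigma$ has $K$ *levels* if $\lambda=\sum_{l=1}^Kp_l\delta_{a_l}$ with $a_1<\dots<a_K$ and $p_l>0$. In this case, we set

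$$A=[a_1,a_K],\qquad u_l=p_1+\dots+p_l,\qquad J_l=[u_{l-1},u_l],\qquad\mathcal L=\{2,\dots,K-1\}.$$

To $t\in\mathbb R$ and $\kappa\in[0,\infty)^{\mathcal L}$ we associate the convex function

$$\psi(a)=ta+\sum_{l\in\mathcal L}\kappa_l(a-a_l)^+ .$$

We will use the known representation, cf. [15],

$$\mathcal R(X)=\min_{t\in\mathbb R,\ \kappa\ge0}\Big\{\int\psi\,\mathrm d\lambda+\mathbb E\big[\max_{a\in A}(aX-\psi(a))\big]\Big\}.\tag{2.1}$$

Here "$\le$" follows by applying the Fenchel–Young inequality to $\sigma(u)F_X^{-1}(u)$. Equality holds when $\psi$ has slope $F_X^{-1}(u_l)$ on $[a_l,a_{l+1}]$.

### 2.2. Entropy.

If $\lambda$ is purely atomic with masses $p_l$, set $H(\sigma)=\sum_lp_l\log_2(1/p_l)$. Otherwise, set $H(\sigma)=\infty$. We call a dyadic interval $I=[j2^{-k},(j+1)2^{-k})\subset\Omega$, $k\ge0$, *unresolved* if $\sigma$ is not constant on $I$. Define

$$T(\sigma)=\sum_{I\text{ unresolved}}|I|.$$

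The next lemma is a version of the bounds in [7, 8].

**Lemma 2.2.** *We have $\max\{1,H(\sigma)\}\le T(\sigma)\le H(\sigma)+4$.*

*Proof.* Since $\Omega$ is unresolved, $T(\sigma)\ge1$. Let $n(u)$ count the unresolved intervals containing $u$, so that $T(\sigma)=\int_0^1n$. If $n(u)<\infty$, then $\sigma$ is constant on an interval of length $2^{-n(u)}$ containing $u$. Hence $n(u)\ge-\log_2\lambda(\{\sigma(u)\})$, and integration gives $T(\sigma)\ge H(\sigma)$.

For the upper bound, we may assume that $\lambda$ is purely atomic. A level set of $\sigma$ of length $p$ is an interval, so it meets at most two unresolved intervals of each length. Its contribution to $\int_0^1 n$ is at most $\sum_{k\ge0}\min\{p,2^{1-k}\}\le p(\log_2(1/p)+4)$. ∎

### 2.3. Barrier Risk Measures.

We call a convex function on $\mathbb R^N$ *self-concordant* if it has a locally Lipschitz Hessian and its restriction $q$ to any line satisfies $|q'''|\le2(q'')^{3/2}$ a.e. For $C^3$ functions, this is the definition in [14].

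**Definition 2.3.** *Let $\mathcal N\subset\mathbb N$ be a set of sample sizes. A convex, law-invariant functional $\mathcal Q:\mathcal X\to\mathbb R$ with $\mathcal Q(0)=0$ is a* barrier risk measure *for $(\mathcal R,\mathcal N)$ with parameter $\nu<\infty$ if:*

- (B1) *$\mathcal R_\mu(X):=\mu\mathcal Q(X/\mu)\to\mathcal R(X)$ as $\mu\downarrow0$, for all $X\in\mathcal X$.*
- (B2) *$N\mathcal Q$ is self-concordant on $\mathcal X_N$, for all $N\in\mathcal N$.*
- (B3) *$\mathcal Q''(X)[X,X]\le\nu$, for all $X\in\mathcal X_N$ and $N\in\mathcal N$.*

These are the conjugate form of the conditions for a self-concordant barrier with parameter $\nu N$ on the risk envelope, cf. [14, Sec. 2.4]. We write $\mathcal D=\{2,4,8,\dots\}$.

**Proposition 2.4.** *Let $\mathcal Q$ be as in Definition 2.3. Then*

$$\mathcal Q(X+Y)\le\mathcal Q(X)+\mathcal R(Y)\qquad\forall X,Y\in\mathcal X.\tag{2.2}$$

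*Each $\mathcal R_\mu$ is monotone, translation equivariant, and $\|\sigma\|_\infty$-Lipschitz, and $\mathcal R_\mu$ increases to $\mathcal R$ as $\mu\downarrow0$. Moreover, for $N\in\mathcal N$ and $X,Y\in\mathcal X_N$,*

$$\big(N\mathcal Q''(X)[Y,Y]\big)^{1/2}\le N\big(\mathcal R(Y)-\mathcal Q'(X)[Y]\big),\tag{2.3}$$

$$0\le\mathcal R(X)-\mathcal Q'(\tau X)[X]\le\nu/\tau\qquad(\tau>0),\tag{2.4}$$

$$0\le\mathcal R(\tau X)-\mathcal Q(\tau X)\le\mathcal R(X)+\mathcal R(-X)+\nu\ln\tau\qquad(\tau\ge1).\tag{2.5}$$

*Proof.* By convexity, $\mathcal Q(X+Y)\le(1-\mu)\mathcal Q(X/(1-\mu))+\mathcal R_\mu(Y)$. Letting $\mu\downarrow0$ gives (2.2), which implies the first three properties of $\mathcal R_\mu$. Monotonicity in $\mu$ follows from convexity and $\mathcal Q(0)=0$.

Let $q(r)=N\mathcal Q(X+rY)$. By (2.2), $q'\le N\mathcal R(Y)$. If $q''(0)>0$, then (B2) gives $q''(r)\ge(r+q''(0)^{-1/2})^{-2}$ for $r\ge0$. Integration over $(0,\infty)$ proves (2.3).

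The derivative of $r\mapsto\mathcal Q(rX)$ tends to $\mathcal R(X)$ by (B1), and its second derivative is at most $\nu/r^2$ by (B3). This proves (2.4). Integrating (2.4) and using $\mathcal Q(X)\ge-\mathcal R(-X)$ gives (2.5). ∎

We also recall a standard rule for value functions.

**Lemma 2.5.** *Let $\Phi(x,y)$ be a smooth convex function of finitely many variables, with a positive definite Hessian in $y$ and a minimizer $y(x)$ for each $x$. Set $p(x)=\Phi(x,y(x))$ and $\hat h=(h,y'(x)h)$. Then*

$$p''[h,h]=\Phi''[\hat h,\hat h]=\min_v\Phi''[(h,v),(h,v)],\qquad p'''[h,h,h]=\Phi'''[\hat h,\hat h,\hat h].$$

*Proof.* For all $v$, we have $\Phi'[(0,v)]=0$ at $(x,y(x))$. Differentiating gives $\Phi''[\hat h,(0,v)]=0$. The assertions follow from these identities and the chain rule. ∎

**Remark 2.6.** For $K=2$, the log-barrier risk measure of [5] with $\mu=1$ is, up to a constant,

$$\mathcal Q(X)=\min_{t,W}\mathbb E\big[t+W-\ln(W-a_1(X-t))-\ln(W-a_2(X-t))\big].$$

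Property (B1) is shown in the proof of [5, Thm. 6.6]. Lemma 2.5 gives (B2) and (B3) with $\mathcal N=\mathbb N$ and $\nu=2$. A measure with $K$ levels is a convex combination $\sum_l\alpha_l\mathcal R^{(l)}$ of $K-1$ measures with two levels. The functional $\sum_l\mathcal Q^{(l)}(\alpha_lX)$ therefore has parameter $2(K-1)$.

## 3. A Lower Bound on the Parameter.

We build a loss by adding one jump for each unresolved interval, from coarse to fine. Each jump forces a logarithmic increase of $\mathcal R-\mathcal Q$, at a rate set by the smallest sample that can represent it.

**Theorem 3.1.** *Every barrier risk measure for $(\mathcal R,\mathcal D)$ has parameter $\nu\ge T(\sigma)/2$.*

*Proof.* Let $I_1,\dots,I_n$ be distinct unresolved intervals, ordered by nonincreasing length. Let $m_j$ be the midpoint of $I_j$, and set

$$Y_j=1_{[m_j,1)},\qquad X_j=Y_1+\dots+Y_j,\qquad X_0=0,\qquad G=\mathcal R-\mathcal Q .$$

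Note that $\mathcal R(X)=\int_0^1\sigma X$ for nondecreasing $X$.

Fix $j$ and $\tau\ge1$, and put $N=2/|I_j|$. Both $X_{j-1}$ and $Y_j$ lie in $\mathcal X_N$, and $X_{j-1}$ is constant on $I_j$. Let $\vartheta\in\mathcal X_N$ satisfy $\mathcal Q'(\tau X_{j-1})[Y]=\mathbb E[\vartheta Y]$ for all $Y\in\mathcal X_N$. By law invariance, $\vartheta$ takes the same value on the left and right halves $I_j^-$ and $I_j^+$ of $I_j$.

By (2.2), the function $L(u)=\int_u^1(\sigma-\vartheta)$ is nonnegative at the endpoints $u^\pm$ of $I_j$. Therefore,

$$L(m_j)=\frac{L(u^-)+L(u^+)}2+\varepsilon_j\ge\varepsilon_j,\qquad\text{where }\ \varepsilon_j:=\frac12\Big(\int_{I_j^+}\sigma-\int_{I_j^-}\sigma\Big)>0 .$$

The number $\varepsilon_j$ does not depend on $\tau$.

Now let $\ell(r)=N\frac{\mathrm d}{\mathrm dr}G(\tau X_{j-1}+rY_j)$ for $r\ge0$. Then $\ell(0)=NL(m_j)\ge N\varepsilon_j$, and (2.3) gives $\ell'\ge-\ell^2$. Hence $\ell(r)\ge(r+1/(N\varepsilon_j))^{-1}$, and

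$$G(\tau X_j)-G(\tau X_{j-1})\ge\tfrac12|I_j|\ln(1+N\varepsilon_j\tau).$$

We sum over $j$, divide by $\ln\tau$, and let $\tau\to\infty$. By (2.5), this gives $\nu\ge\frac12\sum_j|I_j|$. Since the intervals were arbitrary, the assertion follows. ∎

## 4. A Risk Measure for Finitely Many Levels.

In this section and the next, $\sigma$ has $K$ levels. We will need some elementary facts about log-concave densities.

**Lemma 4.1.** *Let $\gamma=e^{-s}$ be a probability density on $A$, where $s$ is convex and piecewise linear. Let $F$ be its distribution function and $m$ its median. Set $d=1/(2\gamma(m))$ and $\omega=\min\{F,1-F\}/\gamma$. Then:*

1. *$\gamma\le1/d$ and $\omega\le d$. For $c\in[a_1,m]$, we have $\int_{a_1}^c(c-a)^2\gamma(a)\,\mathrm da\le2F(c)\omega(c)^2$.*
2. *$\mathbb E_\gamma[s]\le1+\min s$ and $\operatorname{Var}_\gamma(s)\le4$.*
3. *Let $\varphi$ be continuous and piecewise linear with $|\varphi''|\le\delta s''$ as measures, and set $V=\operatorname{Var}_\gamma(\varphi)$. Then*
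$$\big|\mathbb E_\gamma[(\varphi-\mathbb E_\gamma\varphi)^3]\big|\le16(\sqrt V+2\delta)V .$$

*Proof.* See Appendix A. ∎

Given $\mathcal N\subset\mathbb N$, we define for $l\in\mathcal L$

$$\theta_l=\max\{1/N:\ N\in\mathcal N,\ J_l\cap N^{-1}\mathbb Z\ne\emptyset\},\qquad w_l=2p_l+\theta_l,\tag{4.1}$$

with $\max\emptyset=0$. We write $\bar w=\sum_{l\in\mathcal L}w_l$ and introduce

$$\Phi(X,t,\kappa)=\int\psi\,\mathrm d\lambda+\mathbb E\Big[\ln\int_Ae^{aX-\psi(a)}\,\mathrm da\Big]-\sum_{l\in\mathcal L}w_l\ln\kappa_l,$$

$$\mathcal P(X)=\min_{t\in\mathbb R,\ \kappa>0}\Phi(X,t,\kappa).\tag{4.2}$$

The inner integral is a sum of $K-1$ elementary terms. Since $\Phi$ is jointly convex, $\mathcal P$ is convex. It is also law invariant.

Let $\gamma_x$ be the probability density on $A$ proportional to $e^{ax-\psi(a)}$, where $\psi$ is the minimizer in (4.2). We define the risk indicator and the *slack function* by

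$$\vartheta=\int_Aa\,\gamma_X(a)\,\mathrm da,\qquad\Delta(c)=\int(a-c)^+\,\mathrm d\lambda(a)-\mathbb E\int_A(a-c)^+\gamma_X(a)\,\mathrm da .$$

**Proposition 4.2.** *For each $X\in\mathcal X$, problem (4.2) has a unique solution, and*

$$\Delta\ge0\text{ on }A,\qquad\Delta(a_1)=\Delta(a_K)=0,\qquad\kappa_l\Delta(a_l)=w_l\quad(l\in\mathcal L).\tag{4.3}$$

*Furthermore, $\mathcal P(rX)/r\to\mathcal R(X)$ as $r\to\infty$. On every $\mathcal X_N$, the function $\mathcal P$ is real analytic and satisfies $\mathcal P''(X)[X,X]\le4+\bar w$.*

*Proof.* We have $a_1<1<a_K$ and $c_l:=\int(a-a_l)^+\mathrm d\lambda>(1-a_l)^+$ for $l\in\mathcal L$. Take $\varepsilon>0$ small and $b=1\pm\varepsilon$. Jensen's inequality on $[b-\varepsilon,b+\varepsilon]$ gives

$$\Phi\ge(1-b)t+\sum_{l\in\mathcal L}\Big(\big(c_l-(1+2\varepsilon-a_l)^+\big)\kappa_l-w_l\ln\kappa_l\Big)+b\,\mathbb E[X]+\ln(2\varepsilon).$$

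Thus $\Phi(X,\cdot,\cdot)$ has compact sublevel sets. Its Hessian is positive definite, so the minimizer is unique and depends analytically on $X\in\mathcal X_N$.

Stationarity in $t$ reads $\mathbb E[\vartheta]=1$, that is, $\Delta(a_1)=0$. Stationarity in $\kappa_l$ reads $\kappa_l\Delta(a_l)=w_l$. Since $\Delta(a_K)=0$ and $\Delta$ is concave between consecutive levels, (4.3) follows.

Adding $r$ times a minimizer of (2.1) to the minimizer of $\Phi(0,\cdot,\cdot)$ shows that $\mathcal P(rX)\le\mathcal P(0)+r\mathcal R(X)$. Conversely, (2.1), Lemma 4.1.2, and (4.3) yield

$$\mathcal R(X)\le\int\psi\,\mathrm d\lambda+1+\mathbb E\int_A(aX-\psi(a))\gamma_X(a)\,\mathrm da=\mathbb E[\vartheta X]+1+\bar w .$$

Apply this to $\tau X$, $\tau>0$. The corresponding $\vartheta$ is a subgradient of $\mathcal P$ at $\tau X$, so

$$\liminf_{r\to\infty}\mathcal P(rX)/r\ge\mathbb E[\vartheta X]\ge\mathcal R(X)-(1+\bar w)/\tau .$$

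Letting $\tau\to\infty$ proves the limit.

Finally, Lemma 2.5 with $v=(t,\kappa)$ gives $\mathcal P''(X)[X,X]\le\mathbb E[\operatorname{Var}_{\gamma_X}(\ln\gamma_X)]+\bar w$. By Lemma 4.1.2, this is at most $4+\bar w$. ∎

## 5. Self-Concordance.

Fix $N\in\mathcal N$ and $X=(x_1,\dots,x_N)\in\mathcal X_N$. We write $\gamma_k=\gamma_{x_k}$ and denote its mean and median by $\vartheta_k$ and $m_k$. The symbols $\mathbb E_k$, $\operatorname{Var}_k$, and $\operatorname{Cov}_k$ refer to $\gamma_k$. Set $\Delta_N=N\Delta$.

Our first result bounds the tails of all the $\gamma_k$ across a point $c$ by the slack at $c$. This is where the term $2p_l$ in (4.1) is used.

**Lemma 5.1.** *Let $c\in(a_1,a_K)$ and $\mathcal I=\{k:m_k\ge c\}$. Set $e_k(a)=(c-a)^+$ for $k\in\mathcal I$ and $e_k(a)=(a-c)^+$ otherwise. Then*

$$\sum_{k=1}^N\mathbb E_k[e_k]\le24\,\Delta_N(c),\qquad\Big(\sum_{k=1}^N\mathbb E_k[e_k^2]\Big)^{1/2}\le17\,\Delta_N(c).$$

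*Proof.* Suppose that $\mathcal I\neq\emptyset$, and choose $i\in\mathcal I$ with the smallest $x_i$. We use the notation of Lemma 4.1 for $\gamma=\gamma_i=e^{-s}$. Then $s''=\sum_{l\in\mathcal L}\kappa_l\delta_{a_l}$. Define

$$y_-=F\gamma^{-1/2},\qquad y_+=(1-F)\gamma^{-1/2},\qquad\mathcal V=\tfrac12s''+\tfrac14(s')^2 .$$

This is the classical Liouville transformation. Direct differentiation gives $y_\pm''=\mathcal Vy_\pm$ in the sense of measures, and $y_-'y_+-y_-y_+'=1$. Consequently,

$$G_c(a)=y_-(\min\{a,c\})\,y_+(\max\{a,c\})$$

is nonnegative, vanishes at $a_1$ and $a_K$, and solves $-G_c''+\mathcal VG_c=\delta_c$.

On $(a_1,a_K)$, we have $\Delta_N''=N\lambda-\sum_k\gamma_k$. By (4.3) and $w_l\ge2p_l$,

$$-\Delta_N''+\mathcal V\Delta_N=\sum_k\gamma_k+N\sum_{l\in\mathcal L}\big(\tfrac12w_l-p_l\big)\delta_{a_l}+\tfrac14(s')^2\Delta_N\ \ge\ \sum_k\gamma_k .$$

We multiply by $G_c$ and integrate by parts twice. Both $G_c$ and $\Delta_N$ vanish at the endpoints, so

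$$\Delta_N(c)\ge\int_AG_c\sum_k\gamma_k\,\mathrm da .\tag{5.1}$$

For $k\in\mathcal I$, the ratio $\gamma_k/\gamma$ is proportional to $e^{(x_k-x_i)a}$ and hence nondecreasing. Let $M=\sum_{k\in\mathcal I}\gamma_k(c)/\gamma(c)\ge1$. Then $\sum_{k\in\mathcal I}\gamma_k$ is at least $M\gamma$ to the right of $c$ and at most $M\gamma$ to the left.

Since $c\le m$ and $\gamma^{-1/2}\ge\sqrt d$, inequality (5.1) gives

$$\Delta_N(c)\ge My_-(c)\sqrt d\int_m^{a_K}(1-F)\gamma\,\mathrm da=\frac M8\sqrt{F(c)\,\omega(c)\,d}.$$

Set $\zeta=\mathbb E_i[e_i^2]^{1/2}$. Lemma 4.1.1 gives $\zeta^2\le2F(c)\omega(c)d$, so $M\zeta\le12\Delta_N(c)$. For $k\in\mathcal I$, the function $e_k$ vanishes to the right of $c$. Therefore,

$$\sum_{k\in\mathcal I}\mathbb E_k[e_k]\le M\zeta\le12\Delta_N(c),\qquad\sum_{k\in\mathcal I}\mathbb E_k[e_k^2]\le M\zeta^2\le144\,\Delta_N(c)^2 .$$

The reflected argument gives the same bounds for the sums over $k\notin\mathcal I$. Adding the two proves the lemma. ∎

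Next, fix a direction $h\in\mathcal X_N$. A dot denotes the derivative along $X+\tau h$ at $\tau=0$, with $(t,\kappa)$ kept optimal. Set

$$\varphi_k(a)=ah_k-\dot\psi(a),\qquad\rho_l=\dot\kappa_l/\kappa_l .$$

For a fixed bounded function $e$, the derivative of $\mathbb E_k[e]$ is $\operatorname{Cov}_k(e,\varphi_k)$. By (4.3), we have $\dot\Delta_N(a_l)=-\rho_l\Delta_N(a_l)$ for $l\in\mathcal L$. Lemma 2.5 yields

$$\eta^2:=N\mathcal P''(X)[h,h]=\sum_k\operatorname{Var}_k(\varphi_k)+N\sum_{l\in\mathcal L}w_l\rho_l^2,\tag{5.2}$$

$$N\mathcal P'''(X)[h,h,h]=\sum_k\mathbb E_k[(\varphi_k-\mathbb E_k\varphi_k)^3]-2N\sum_{l\in\mathcal L}w_l\rho_l^3 .\tag{5.3}$$

Equation (5.2) gives $|\rho_l|\le\eta$ when $Nw_l\ge1$. We now obtain a comparable bound however small $Nw_l$ may be.

**Proposition 5.2.** *For every $l\in\mathcal L$, we have $|\rho_l|\le42\,\eta$.*

*Proof.* Let $c=a_l$, and keep the set $\mathcal I$ of Lemma 5.1 fixed as $\tau$ varies. For $b\in A$, set $e_k^b(a)=(b-a)^+$ if $k\in\mathcal I$ and $e^b_k(a)=(a-b)^+$ otherwise. Then

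$$\Lambda(b):=N\int(a-b)^+\mathrm d\lambda-\sum_{k\in\mathcal I}(\vartheta_k-b)=\Delta_N(b)+\sum_k\mathbb E_k[e_k^b].\tag{5.4}$$

The derivative $\dot\Lambda=-\sum_{k\in\mathcal I}\dot\vartheta_k$ does not depend on $b$. Moreover, $\Lambda(c)\le25\Delta_N(c)$ by Lemma 5.1.

Let $j=N-|\mathcal I|$, choose $n$ with $j/N\in J_n$, and put $b=a_n$. The function $\Lambda$ is convex, with slope $Nu_r-j$ on $(a_r,a_{r+1})$. Hence $b$ minimizes $\Lambda$ on $A$. We claim that

$$|\dot\Lambda|\le\Lambda(b)\,\eta.\tag{5.5}$$

Suppose first that $n\in\mathcal L$. Then $Nw_n\ge1$ by (4.1). Take independent random variables $\xi_k\sim\gamma_k$ and $\Gamma$, where $\Gamma$ has the gamma distribution with shape $Nw_n$ and rate $\kappa_n$. Let $Y=\Gamma+\sum_ke_k^b(\xi_k)$. By (4.3) and (5.4),

$$\mathbb E[Y]=\Lambda(b),\qquad\operatorname{Var}(Y)=\frac{\Delta_N(b)^2}{Nw_n}+\sum_k\operatorname{Var}_k(e_k^b).$$

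On the convex set $\{(\xi,y)\in A^N\times\mathbb R:y>\sum_ke_k^b(\xi_k)\}$, the density of $(\xi,Y)$ is proportional to

$$e^{-\kappa_ny}\Big(y-\sum_ke_k^b(\xi_k)\Big)^{Nw_n-1}\prod_k\gamma_k(\xi_k)\,e^{\kappa_ne_k^b(\xi_k)} .$$

This is log-concave, because $\kappa_ne_k^b$ exactly cancels the kink of $\ln\gamma_k$ at $b$.

Marginals of log-concave functions are log-concave [16], so the survival function of $Y\ge0$ is log-concave. Thus $\mathbb P(Y>y+y')\le\mathbb P(Y>y)\,\mathbb P(Y>y')$ for $y,y'\ge0$. Integration gives $\mathbb E[Y^2]\le2\mathbb E[Y]^2$, that is, $\operatorname{Var}(Y)\le\Lambda(b)^2$. Differentiating (5.4) and using the Cauchy–Schwarz inequality with (5.2), we obtain

$$|\dot\Lambda|=\Big|-\rho_n\Delta_N(b)+\sum_k\operatorname{Cov}_k(e_k^b,\varphi_k)\Big|\le\operatorname{Var}(Y)^{1/2}\,\eta\le\Lambda(b)\,\eta .$$

If $n\in\{1,K\}$, then $\Delta_N(b)=0$ for all $\tau$, and each $e_k^b$ is affine on $A$. The same argument applies to $Y=\sum_ke_k^b(\xi_k)$, which is either log-concave or zero. This proves (5.5).

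Finally, we differentiate (5.4) at $c$. By (5.5) and Lemma 5.1,

$$|\rho_l|\,\Delta_N(c)\le|\dot\Lambda|+\Big|\sum_k\operatorname{Cov}_k(e_k^c,\varphi_k)\Big|\le(25+17)\,\Delta_N(c)\,\eta .$$

Since $\Delta_N(c)>0$, the assertion follows. ∎

**Theorem 5.3.** *Let $\sigma$ have finitely many levels, let $\mathcal N\subset\mathbb N$, and set $C_0=680^2$. Then*

$$\mathcal Q(X)=C_0\big(\mathcal P(X/C_0)-\mathcal P(0)\big)$$

*is a barrier risk measure for $(\mathcal R,\mathcal N)$ with parameter $C_0\big(6+\sum_{l\in\mathcal L}\theta_l\big)$. It is real analytic on every $\mathcal X_N$.*

*Proof.* Properties (B1) and (B3) and analyticity follow from Proposition 4.2, since $\bar w\le2+\sum_l\theta_l$. By Proposition 5.2, $|\varphi_k''|\le42\eta\,\psi''$. Applying Lemma 4.1.3 to (5.3) gives

$$\big|N\mathcal P'''(X)[h,h,h]\big|\le16\cdot85\,\eta\sum_k\operatorname{Var}_k(\varphi_k)+84\,\eta\,N\sum_{l\in\mathcal L}w_l\rho_l^2\le1360\,\eta^3 .$$

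The rescaling replaces the constant $1360$ by $1360/\sqrt{C_0}=2$, which proves (B2). ∎

## 6. The Optimal Parameter.

We may now combine the two bounds and remove the restriction to finitely many levels.

**Theorem 6.1.** *Under Assumption 2.1, a barrier risk measure for $(\mathcal R,\mathcal D)$ exists if and only if $H(\sigma)<\infty$. In that case, the infimum $\nu_{\rm opt}$ of the possible parameters satisfies*

$$\tfrac12\max\{1,H(\sigma)\}\le\nu_{\rm opt}\le C_0\big(H(\sigma)+10\big).$$

*Proof.* Necessity and the lower bound follow from Theorem 3.1 and Lemma 2.2.

Suppose that $\sigma$ has finitely many levels, and let $l\in\mathcal L$ with $\theta_l=2^{-k}$. Then $J_l\subset(0,1)$ contains a multiple of $2^{-k}$ but no multiple of $2^{1-k}$. Hence $J_l$ lies in the interior of a dyadic interval $I$ of length $2\theta_l$ and contains its midpoint. This interval is unresolved, and its midpoint belongs to at most two of the $J_l$. It follows that $\sum_l\theta_l\le T(\sigma)$. Theorem 5.3 gives the parameter $C_0(6+T(\sigma))$, and Lemma 2.2 gives the stated bound.

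Now let $\sigma$ be any spectrum with $H(\sigma)<\infty$, and set $\nu=C_0(6+T(\sigma))$. For $k\ge1$, let $\sigma_k$ be the average of $\sigma$ over the dyadic intervals of length $2^{-k}$. Then $\sigma_k$ satisfies Assumption 2.1 and $T(\sigma_k)\le T(\sigma)$. Its risk measure agrees with $\mathcal R$ on $\mathcal X_{2^k}$ and has a barrier risk measure $\mathcal Q_k$ with parameter $\nu$.

The $\mathcal Q_k$ vanish at $0$ and are $\|\sigma\|_\infty$-Lipschitz on the separable space $\mathcal X$. A subsequence therefore converges pointwise to a convex, law-invariant functional $\mathcal Q$ with the same Lipschitz constant.

Fix $N\in\mathcal D$. By (2.3) and (B2), the second and third derivatives of $\mathcal Q_k$ on $\mathcal X_N$ are bounded uniformly in $k$. By the Arzelà–Ascoli theorem, the convergence holds in $C^2_{\rm loc}(\mathcal X_N)$, and the limit has a Lipschitz Hessian. Property (B3) and the integrated form of (B2) pass to the limit.

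Inequality (2.5) also passes to the limit, which gives (B1) on $\bigcup_{N\in\mathcal D}\mathcal X_N$. This set is dense in $\mathcal X$ and the $\mathcal R_\mu$ are uniformly Lipschitz, so (B1) holds on $\mathcal X$. ∎

For $K$ levels, we have $H(\sigma)\le\log_2K$, with equality for equal masses. Strictly increasing spectra have infinite entropy and thus admit no barrier risk measure for $\mathcal D$. Examples are the exponential spectra and the Gini spectrum $\sigma(u)=2u$.

Theorem 5.3 also improves the order of the bound $2(K-1)$ when all sample sizes are required.

**Corollary 6.2.** *If $\sigma$ has $K$ levels, then $(\mathcal R,\mathbb N)$ has a barrier risk measure with parameter $C_0(6+3\sqrt K)$.*

*Proof.* At most $2N$ indices satisfy $\theta_l=1/N$. Those with $N\le\sqrt K$ contribute at most $2\sqrt K$ to $\sum_l\theta_l$. The others contribute at most $K/\sqrt K$. ∎

**Remark 6.3.** The lower bound of Theorem 6.1 also applies to $\mathcal N=\mathbb N$. We do not know whether it is sharp in that case. The constant $C_0$ has not been optimized, so our upper bounds improve on $2(K-1)$ only for large $K$.

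## 7. Path Following for the Sampled Problem.

We return to (1.1) with $N$ scenarios and $z$ in a finite-dimensional space $Z$. We assume that each component of $g:Z\to\mathcal X_N$ is a convex quadratic and that $\wp$ is a strongly convex quadratic. This covers the finite element and Monte Carlo discretization of the elliptic tracking problem in [5, Sec. 7]. Set

$$f_\mu(z)=\frac N\mu\big(\mathcal R_\mu(g(z))+\wp(z)\big).$$

The following adaptation of standard arguments [13, 14] shows how $\nu$ governs both accuracy and step length.

**Proposition 7.1.** *Let $\mathcal Q$ be a barrier risk measure for $(\mathcal R,\mathcal N)$ with parameter $\nu\ge1$. Let $N\in\mathcal N$, and suppose that $\mathcal Q$ is $C^3$ on $\mathcal X_N$. Then:*

1. *$f_\mu$ is self-concordant.*
2. *Its minimizer $z_\mu$ is $\nu\mu$-optimal for the sampled problem (1.1).*
3. *Let $\mu_+=\mu/(1+\varepsilon)$ with $\varepsilon=1/(20\sqrt{N\nu})$. If the Newton decrement of $f_\mu$ at $z$ is at most $1/10$, then one full Newton step for $f_{\mu_+}$ gives a point where the decrement of $f_{\mu_+}$ is at most $1/10$.*

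*Proof.* Write $Q=N\mathcal Q$, $x=g(z)/\mu$, and $\|y\|_x^2=Q''(x)[y,y]$. Taking $Y=-y$ in (2.3) gives

$$\|y\|_x\le Q'(x)[y]\qquad\forall\,y\ge0.\tag{7.1}$$

Along a line in $Z$, the vector $x''$ is constant and nonnegative. Put $\alpha=\|x'\|_x$ and $\beta^2=Q'(x)[x'']$. The second derivative of $f_\mu$ along the line is at least $\alpha^2+\beta^2$. By (7.1), the third is bounded in absolute value by $2\alpha^3+3\alpha\beta^2\le2(\alpha^2+\beta^2)^{3/2}$. This proves statement 1.

Let $\vartheta\ge0$ be the gradient of $\mathcal R_\mu$ at $g(z_\mu)$. Then $z_\mu$ minimizes $\mathbb E[\vartheta g]+\wp$. This function is a minorant of $\mathcal R\circ g+\wp$ by (2.2), and it differs from the latter by at most $\nu\mu$ at $z_\mu$ by (2.4). Statement 2 follows.

For $x_+=(1+\varepsilon)x$, property (B3) gives $\|x_+-x\|_x\le1/20$. The standard estimates for self-concordant functions [13, Sec. 5.1] yield

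$$Q''(x_+)\succeq\big(\tfrac{19}{20}\big)^2Q''(x),\qquad|(Q'(x_+)-Q'(x))[y]|\le\tfrac1{19}\|y\|_x .$$

With (7.1), these imply $f_{\mu_+}''(z)\succeq(\frac{19}{20})^2f_\mu''(z)$. Moreover,

$$f_{\mu_+}'(z)[v]=(1+\varepsilon)\Big(f_\mu'(z)[v]+(Q'(x_+)-Q'(x))[g'(z)v/\mu]\Big).$$

Hence the decrement $\delta$ of $f_{\mu_+}$ at $z$ is at most $\frac{21}{19}(\frac1{10}+\frac1{19})<\frac15$. After a full Newton step, it is at most $(\delta/(1-\delta))^2<1/10$, see [13, Sec. 5.2]. ∎

Thus, for finitely many levels and $N\in\mathcal D$, the barrier parameter can be reduced from $\mu_0$ to $\mu$ in

$$O\big(1+\sqrt{N(1+H(\sigma))}\,\ln(\mu_0/\mu)\big)$$

Newton steps in $z$, starting from a point with decrement at most $1/10$. Each step requires the solution of the $(K-1)$-dimensional convex problem (4.2), which involves no PDE solves. The bound does not depend on the mesh, and the same family $\mathcal R_\mu$ serves every dyadic sample size.

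## Appendix A. Proof of Lemma 4.1.

*Proof.* As in [2], consider $\gamma\circ F^{-1}$ on $[0,1]$. This function is nonnegative, and it is concave because its derivative is $-s'\circ F^{-1}$. It follows that $F/\gamma$ is nondecreasing and that

$$\gamma\le2\gamma(m)=1/d,\qquad\omega\le d,\qquad-s'F\le\gamma,\qquad s'(1-F)\le\gamma.\tag{A.1}$$

In particular, $|s'|\omega\le1$.

For $c\le m$, we have $F\le\omega(c)\gamma$ on $[a_1,c]$. Two integrations by parts give

$$\int_{a_1}^c(c-a)^2\gamma\,\mathrm da\le2\omega(c)\int_{a_1}^c(c-a)\gamma\,\mathrm da\le2\omega(c)^2F(c).$$

This proves statement 1.

Integrating by parts on either side of a minimizer of $s$ and using (A.1), we obtain $\mathbb E_\gamma[s-\min s]\le1$. Next, for Lipschitz $\chi$, integration by parts on either side of $m$ gives

$$\mathbb E_\gamma[(\chi-\chi(m))^2]\le2\,\mathbb E_\gamma\big[|\chi-\chi(m)|\,|\chi'|\,\omega\big].$$

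The Cauchy–Schwarz inequality then yields the Hardy-type inequality

$$\operatorname{Var}_\gamma(\chi)\le4\,\mathbb E_\gamma[(\chi'\omega)^2].\tag{A.2}$$

Taking $\chi=s$ completes the proof of statement 2.

For statement 3, assume that $\mathbb E_\gamma[\varphi]=0$. The hypothesis says that $\varphi'$ is a $\delta$-Lipschitz function of $s'$. Extend this function to $\mathbb R$ with the same Lipschitz constant, and let $b$ be its value at $0$. Then $|\varphi'-b|\,\omega\le\delta|s'|\omega\le\delta$. By (A.2), the standard deviation of $\varphi(a)-ba$ is at most $2\delta$.

A density bounded by $1/d$ has variance at least $d^2/12$. Hence $|b|d\le\sqrt{12}\,(\sqrt V+2\delta)$, and

$$B:=\|\varphi'\omega\|_\infty\le\delta+|b|d\le4(\sqrt V+2\delta).$$

Applying (A.2) to $\varphi^2$ gives $\operatorname{Var}_\gamma(\varphi^2)\le16B^2V$. Therefore,

$$|\mathbb E_\gamma[\varphi^3]|=|\operatorname{Cov}_\gamma(\varphi,\varphi^2)|\le4BV\le16(\sqrt V+2\delta)V .$$

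This proves statement 3. ∎
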